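# Estimating Sparse Vector Autoregressive Models with Oscillatory Sources Below the Gaussian-Width Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for structured vector autoregressive (VAR) models treat temporal dependence as a cost and aim to match independent sampling. With independent samples, the known efficient and noise-tolerant methods need about $w^2=2s\log(p/s)$ observations for an $s$-sparse row. We show that dependence can remove this barrier. We study VAR(1) models whose regressors are independent damped oscillators, with random frequencies that have a bounded density and avoid $0$ and $\pi$. Each observation of the regressors is exactly $\mathcal N(0,I_p)$. Let the sample size satisfy $\log p\ll N\ll p$, and fix $\alpha=w^2/N$, however large. If the damping is below a dimension-free constant, a polynomial-time local search estimates any $s$-sparse row, fixed independently of the frequencies, with error proportional to the noise level $\sigma$. For nearly uniform frequencies its squared error bound approaches $\sigma^2(e^\alpha-1)$. We prove that no estimator improves on this value in the worst case, on these data or on independent data. For $\alpha>1$, regularization by any fixed norm has unbounded worst-case error on the same data.

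## 1 Introduction

A structured regression parameter is commonly estimated by

$$\hat\beta\in\arg\min_{b\in\mathbb R^p}\ \tfrac1N\|y-Xb\|_2^2+\lambda R(b),\tag{1}$$

where $R$ is a norm. If $X$ has independent standard Gaussian rows, the required sample size is the squared Gaussian width $w^2$ of a descent cone of $R$ [2, 3]. For $s$-sparse vectors and the $L_1$ norm, $w^2\sim2s\log(p/s)$. Exhaustive search needs less: its error stays bounded when $N$ is any fixed fraction of $w^2$ [4]. No noise-tolerant polynomial-time method is known to do this, and there is evidence that none exists [5, 6].

Each row of a VAR model is such a regression, with dependent samples. Melnyk and Banerjee [1] gave bounds for (1), for any row-separable norm, of the same order as for independent samples. Their sample size grows with the ratio $\mathscr M/\mathscr L$ of upper and lower bounds on the spectral density.

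We ask whether independent sampling is the right benchmark, or whether a time series can be easier to learn from than independent draws of its marginal law. We show that it can. When the regressors are lightly damped oscillators with random frequencies, a local search achieves, up to an arbitrarily small loss,

$$\sigma^2+\|\hat\beta-\beta\|_2^2\ \le\ e^{Dw^2/N}\big(\sigma^2+D\|\beta_{-s}\|_2^2\big).$$

Here $\beta$ is any vector fixed independently of the frequencies, and $\beta_{-s}$ is $\beta$ without its $s$ largest entries. The constant $D$ bounds the frequency density relative to the uniform one. The result is asymptotic, with $\log p\ll N\ll p$ and $w^2/N$ bounded. It requires a mixing time exponential in $w^2/N$, but independent of the dimension.

Thus the sample size can fall below $w^2$ by any constant factor. For sparse rows, the bound is the exact minimax value in the limit $D\to1$. No estimator of the form (1) with a fixed norm passes below $w^2$.

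Section 2 reviews earlier work. Section 3 defines the model and the estimator, Section 4 states the guarantees, and Section 5 concludes. The proofs are in Appendices A–D.

## 2 Related Work

Regularized VAR estimation is analyzed in [1, 7, 8, 9], with bounds that worsen as dependence grows. Persistence can help least squares by increasing the variance of the state [10]. That effect is absent here, because the marginal covariance is the identity. Exact asymptotics with temporally correlated covariates are known for ridge regression and Bayesian models when $p$ is proportional to $N$ [11, 12, 13].

The mechanism we use is *spatial coupling*, which comes from coding theory. It was brought to compressed sensing in [14] and proved to reach the information limit in [15]. A time-frequency construction appears in [16]. The closest result is that spatially coupled sparse regression codes achieve channel capacity [17]. These works engineer the measurement matrix and decode by message passing, and their guarantees assume a known signal distribution. Engineered sketches also give recovery bounds for arbitrary vectors with large approximation factors, without sharp constants [19].

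Here the coupling is produced by a stationary autoregression. The estimator knows neither the frequencies, the noise level, nor a signal distribution, and the guarantee covers arbitrary vectors. To our knowledge, it is the first polynomial-time estimator shown to approach the exact minimax error over all sparse vectors when $N\asymp s\log(p/s)$.

Several ingredients are borrowed. The estimator combines spectral weighting [20], an $L_0$ penalty [21] and forward-backward selection [22]. The identity in Lemma C.1 adapts the spatial integration argument of [18]. Theorem 4.4 is an all-or-nothing result of the kind proved for independent designs in [23]. Barriers for convex penalties on independent designs are studied in [24].

## 3 Structured VAR Model

The state consists of $p$ sources $x_t$, with $p$ even, and any number of responses $y_t$. It follows the stationary VAR(1) model

$$x_t=Ax_{t-1}+\xi_t,\qquad y_t=Bx_{t-1}+\epsilon_t.\tag{2}$$

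The noises $\xi_t\sim\mathcal N(0,(1-e^{-2\delta})I)$ and $\epsilon_t\sim\mathcal N(0,\Sigma)$ are white and independent of each other. The matrix $A$ is block diagonal, and each block is $e^{-\delta}$ times a planar rotation. Such a block is the stochastic cycle of [25]. We call $\delta>0$ the damping, and write $\theta_j$ for the angle, or frequency, of the block containing coordinate $j$.

**Assumptions.**

1. The $p/2$ frequencies are i.i.d. from a law $\nu$ on $[\theta_*,\pi-\theta_*]$, where $\theta_*>0$, with density at most $D/\pi$.
2. The matrix $B$ does not depend on the frequencies. Probabilities include their draw.
3. The quantities $\delta$ and $\nu$ are fixed, while $N\to\infty$, $p/N\to\infty$ and $\log p=o(N)$.

Put $L=\log(p/N)$. If $s\asymp N/L$, then $\log(p/s)\sim L$, so $w^2\sim2sL$. Below, $\|\cdot\|$ is the Euclidean or operator norm.

### 3.1 Regularized Estimator

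Fix a row $\beta$ of $B$, with noise level $\sigma>0$. Stacking $N$ transitions gives

$$y=X\beta+\sigma X_0,\qquad X_0\sim\mathcal N(0,I_N),\tag{3}$$

where $X$ has rows $x_0^T,\dots,x_{N-1}^T$ and columns $X_1,\dots,X_p$. The one-step forecast error of $b$ is $\mathcal E(b)=\sigma^2+\|b-\beta\|^2$.

Split $[0,\pi]$ into $m$ equal bands $I_\ell$. Let $\Pi_\ell$ project $\mathbb R^N$ onto the sines and cosines with Fourier frequencies in $I_\ell$. Its rank is $n_\ell=N/m+O(1)$. We search locally on

$$\Psi(b)=\sum_{\ell=1}^m n_\ell\log\hat\phi_\ell(b)+\tau^2\|b\|_0,\qquad \hat\phi_\ell(b)=\frac{\|\Pi_\ell(y-Xb)\|^2}{n_\ell}.\tag{4}$$

At the current $b$, let $W=\sum_\ell\Pi_\ell/\hat\phi_\ell(b)$ and

$$Q(b')=(y-Xb')^TW(y-Xb')+\tau^2\|b'\|_0 .$$

A *move* changes one coordinate of $b$ and lowers $Q$ by at least $1$. Put $\bar s=\lceil N/\sqrt L\rceil$. Start from $b=0$ and repeat the following, recomputing $W$ each time.

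1. If a nonzero coordinate admits a move, make it.
2. Otherwise, if $\|b\|_0<\bar s$ and a zero coordinate admits a move, make it.
3. Otherwise, return $\hat\beta=b$.

The best change of a coordinate is a hard-thresholding step. After one Fourier transform of the data, each iteration costs $O(Np)$ operations.

### 3.2 Stability and Spectrum of the VAR Model

Since $\|A\|=e^{-\delta}$, the model is stable and $x_t\sim\mathcal N(0,I_p)$. The eigenvalues of the spectral density of $x_t$ lie between $\mathscr L=1/\mathscr M$ and $\mathscr M=\coth(\delta/2)$.

Let $\kappa(x)=\delta/(\pi(\delta^2+x^2))$ be the Cauchy density. By Poisson summation, a source with frequency $\theta$ has spectral density

$$f_\theta(\omega)=\sum_{h\in\mathbb Z}e^{-\delta|h|}\cos(h\theta)e^{-ih\omega}=\pi\sum_{n\in\mathbb Z}\big[\kappa(\omega-\theta+2\pi n)+\kappa(\omega+\theta+2\pi n)\big].\tag{5}$$

This function is smooth, symmetric in $(\theta,\omega)$, and takes values in $[\mathscr L,\mathscr M]$. Write $\langle g\rangle=\frac1\pi\int_0^\pi g$, so that $\langle f_\theta\rangle=1$. For $\omega\in[0,\pi]$ and $\theta\in J:=[\theta_*/2,\pi-\theta_*/2]$, (5) gives

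$$\kappa(\omega-\theta)\le f_\theta(\omega)/\pi\le\kappa(\omega-\theta)+C_0\delta/\theta_*^2,\tag{6}$$

with $C_0\ge1$ absolute. We abbreviate $f_j=f_{\theta_j}$.

### 3.3 Properties of the Data Matrix $X$

Condition on the frequencies. Column $X_j$ has the Toeplitz covariance $K_j$ with symbol $f_j$. Columns from different blocks are independent. The cross-covariance of the two columns of one block has entries $\pm e^{-\delta|t-t'|}\sin((t-t')\theta_j)$, so it is antisymmetric. Hence, for fixed $u$ and $v$,

$$Xu\sim\mathcal N\Big(0,\sum_ju_j^2K_j\Big),\qquad X^Tv\sim\mathcal N\big(0,\operatorname{diag}(v^TK_jv)\big).\tag{7}$$

Let $\tilde K_j$ be the circulant matrix whose eigenvalues are the values of $f_j$ at the Fourier frequencies. At lag $h$ it differs from $K_j$ by $O_\delta(e^{-\delta(N-|h|)})$. Therefore

$$\|K_j-\tilde K_j\|_F=O_\delta(1).\tag{8}$$

## 4 Regularized Estimation Guarantees

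The analysis follows the spectral density of the forecast error,

$$\phi=\sigma^2+\sum_j(\hat\beta_j-\beta_j)^2f_j,\qquad\langle\phi\rangle=\mathcal E(\hat\beta).$$

When the search stops, $\phi$ satisfies an inequality of the following form. The lemma is deterministic.

**Lemma 4.1.** *Let $\mu\ge0$ be bounded and nonincreasing on $(0,\infty)$, with $\int_0^\infty\mu\le a$. Let $\phi_0>0$, and let $\phi$ be positive and continuous on $[0,\pi]$ with*

$$\phi(\omega)\le\phi_0+\frac1\pi\int_Jf_\theta(\omega)\,\mu\big(\langle f_\theta/\phi\rangle\big)\,d\theta\quad\text{for all }\omega.\tag{9}$$

*There is an absolute $c>0$ such that, if $\zeta\in(0,1)$ and $\delta\le c\,\theta_*^2\zeta^2e^{-(1+\zeta)a}/(1+a)$, then $\max\phi\le(1+\zeta)e^{(1+\zeta)a}\phi_0$.*

### 4.1 High Probability Bounds

The assumptions of Section 3 are in force.

**Theorem 4.2 (estimation error).** *Fix $\alpha>0$ and $\varepsilon\in(0,1)$, and set $\tau^2=(2+\varepsilon)L$. Suppose that*

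$$\delta\le c_0\,e^{-(1+\varepsilon)D\alpha},$$

*where $c_0>0$ depends only on $(\varepsilon,\theta_*,D)$. For every sufficiently large fixed $m$ there are $c,C>0$ such that the following holds for all large $N$. For every $\beta\in\mathbb R^p$, $\sigma>0$ and $s\le\alpha N/(2L)$, with probability at least $1-e^{-cN/L}$,*

$$\sigma^2+\|\hat\beta-\beta\|^2\le(1+\varepsilon)\,e^{(1+\varepsilon)D\alpha}\big(\sigma^2+D\|\beta_{-s}\|^2\big),\tag{10}$$

*and the search makes at most $N\log\big(C(1+\|\beta\|^2/\sigma^2)\big)$ moves.*

A union bound covers any $e^{o(N/L)}$ rows of $B$ at once. The result also tolerates weak coupling and feedback.

**Corollary 4.3.** *There is $\rho>0$, depending only on the fixed parameters of Theorem 4.2, such that the theorem remains true when the first equation of (2) is replaced by*

$$x_t=(A+E_1)x_{t-1}+E_2y_{t-1}+\xi_t,\qquad \|E_1\|+\|E_2B\|+\|E_2\Sigma^{1/2}\|\le\rho.$$

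The next two results concern model (2), for any fixed $\delta$. Both also hold when $X$ has independent $\mathcal N(0,I_p)$ rows.

**Theorem 4.4 (all estimators).** *Let $2sL/N\to\alpha>0$ and $\varepsilon\in(0,1)$. There is $D_0=D_0(\alpha,\varepsilon)>1$ with the following property. If $D\le D_0$, or if the rows are independent, then for every estimator there is an $s$-sparse $\beta$ such that, with probability tending to one,*

$$\sigma^2+\|\hat\beta-\beta\|^2\ge(1-\varepsilon)e^\alpha\sigma^2 .$$

*The estimator may know $s$, $\sigma$ and the frequencies.*

**Theorem 4.5 (all norms).** *Let $2sL/N\to\alpha>1$. Take any deterministic norms $R$ on $\mathbb R^p$ and any numbers $t_N$. There are $s$-sparse vectors $\beta$ for which the following holds with probability tending to one. For all $\lambda>0$ and all losses $\mathcal D$ minimized at $0$, every minimizer of $\mathcal D(y-Xb)+\lambda R(b)$ satisfies $\|\hat\beta-\beta\|\ge t_N\sigma$.*

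### 4.2 Discussion

Theorem 4.5 allows the loss and $\lambda$ to depend on the data. Filtering the series therefore does not take a fixed norm below $w^2$.

In contrast, for $\delta<c_0$, Theorem 4.2 gives error proportional to $\sigma$ for $s$-sparse rows as soon as

$$N\ \ge\ (1+\varepsilon)D\,\frac{2sL}{\log(c_0/\delta)}.$$

Since $\mathscr M/\mathscr L\sim4/\delta^2$ for small $\delta$, this sample size has order $w^2/\log(\mathscr M/\mathscr L)$. It decreases in the same ratio that increases the sample size in [1].

The following bound is evidence that a logarithmic gain is the right order for efficient methods. It concerns low-degree polynomials in a related testing problem, and is not a hardness proof for estimation.

**Proposition 4.6.** *Let $\nu$ be uniform on $[\theta_*,\pi-\theta_*]$, fix $\delta\le1/2$, and let $N,s\to\infty$. Take $s$ groups of $M\ge s^2$ independent source columns, each group sharing a known frequency drawn independently from $\nu$. Under $\mathsf P$, $y$ is white Gaussian noise plus the sum of one uniformly chosen column from each group. Under $\mathsf Q$, $y$ has the same law but is independent of $X$.*

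*There is $c=c(\theta_*)>0$ such that, if $N\le c\,s\log M/\log(1/\delta)$, then with probability tending to one over the frequencies, all polynomials $g(X,y)$ of degree at most $s$ satisfy $\mathbb E_{\mathsf P}g\le(1+o(1))(\mathbb E_{\mathsf Q}g^2)^{1/2}$.*

### 4.3 Special Cases

**Sparse rows.** Let $\nu$ be uniform, so $D=\pi/(\pi-2\theta_*)$. Choose $\theta_*$ and $\varepsilon$ small, and then $\delta$ small. Theorems 4.2 and 4.4 place the minimax squared error, in probability, arbitrarily close to

$$\sigma^2\big(e^{w^2/N}-1\big).$$

Up to that loss, the local search on dependent data does as well as any estimator, efficient or not, on independent data. At $N=w^2/2$ the value is about $6.4\,\sigma^2$, while the worst-case error of (1) is unbounded.

**Dense rows.** The bound (10) requires no sparsity. The coefficients outside the largest $s$ enter only through their total energy, as if they were additional noise.

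### 4.4 Proof Sketch

A uniform bound on spurious correlations shows that the search never holds many false variables. When it stops, it has essentially fitted every leading coefficient with $N\beta_j^2\langle f_j/\phi\rangle>\tau^2$. Averaging over the frequencies gives (9) with

$$\mu(g)\approx D\sum_j\beta_j^2\,\mathbf 1\{Ng\beta_j^2\le\tau^2\}.$$

Each of the $s$ leading coefficients contributes at most $D\tau^2/N$ to $\int\mu$, whatever its size. This is why no signal distribution is needed.

With independent rows, $f_\theta\equiv1$, and (9) gives only $\phi\le\phi_0+a\phi$. This is empty for $a\ge1$. With oscillators, the response has little energy at frequencies outside the support of $\nu$. Sources near the edge of the support can be tested there with little interference. Fitting them widens the quiet band, which exposes the next sources. Lemma 4.1 shows that this process cannot stall while the error is much above $e^a\phi_0$.

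## 5 Conclusions

For VAR models with oscillatory sources, temporal dependence lets an efficient estimator work below the Gaussian-width threshold. For nearly uniform frequencies it approaches the exact minimax error. The results are asymptotic, and we report no experiments. Strong feedback, strongly correlated source innovations and rows that depend on the frequencies are not covered.

## Appendix A: Properties of the Data Matrix

In Appendices A–C, put $\eta=1/m$ and $\zeta=\varepsilon/(100D)$. Constants $C$ may depend on $\delta,\alpha,\varepsilon,D,\theta_*$, but not on $m,N,\beta,\sigma$. Terms $o(\cdot)$ refer to $N\to\infty$ with $m$ fixed, uniformly in $\beta$ and $\sigma$.

Treat the noise as column $0$ of $X$, with $K_0=I$, $f_0=1$, $\beta_0=\sigma$ and $b_0=0$. Then $\Delta=\beta-b$ satisfies $y-Xb=X\Delta$ and $\|\Delta\|^2=\mathcal E(b)$. The notation $\beta_{-s}$ and the words "largest entries" still refer to coordinates $1,\dots,p$. Write $\phi[u]=\sum_{j\ge0}u_j^2f_j$. For a function $g$ that is constant on bands, write $\Pi(g)=\sum_\ell g_\ell\Pi_\ell$.

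Let $S$ be the union of the blocks containing the $2\bar s$ largest entries of $\beta$. Let $k=\lceil\eta^3N/L\rceil$. For $F\subset\{1,\dots,p\}\setminus S$ with $|F|\le k$, let $\bar F$ be the union of the blocks meeting $F$, and put

$$V_F=\mathbb R^{S\cup\bar F}+\mathbb R\beta .$$

Then $\dim V_F=o(N)$ and $kL\sim\eta^3N$. The number of sets $F$ is at most $(ep/k)^k=e^{(1+o(1))kL}$.

We use the Hanson–Wright inequality: for $z\sim\mathcal N(0,K)$ and symmetric $H$,

$$\mathbb P\big(|z^THz-\operatorname{tr}HK|>t\big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{\|K\|^2\|H\|_F^2},\frac t{\|K\|\|H\|}\Big\}\Big).$$

**Lemma A.1.** *Let $m$ be large. Given any frequencies, the following hold for all such $F$ with probability at least $1-e^{-cN}$, where $c>0$ may depend on $m$.*

*(a) For all $u,u'\in V_F$, all $\ell$ and all $\omega\in I_\ell$,*

$$\Big|\frac{u^TX^T\Pi_\ell Xu'}{n_\ell}-\sum_ju_ju'_jf_j(\omega)\Big|\le C\eta\|u\|\|u'\|.\tag{11}$$

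*(b) Suppose that $|F|=k$, that $u\in V_F$ vanishes on $\bar F$, and that $\|u\|\le1$. Let $g$ be constant on bands, with $\mathscr L/4\le g\le4\mathscr M$ and $g\,\phi[u]\le1$. Then*

$$\sum_{j\in F}\frac{(X_j^T\Pi(g)Xu)^2}{N\langle gf_j\rangle}\le(1+C\eta)\,2kL.\tag{12}$$

*Proof.* (a) Fix a unit vector $u$. By (7), (8) and the Lipschitz continuity of $f_j$, the mean of $\|\Pi_\ell Xu\|^2/n_\ell$ is within $C\eta$ of $\phi[u](\omega)$. Since $n_\ell\sim\eta N$, a deviation above $C\eta$ has probability at most $2e^{-3\eta^3N}$ for $C$ large.

Take a union bound over $\ell$, over $F$, and over a $1/4$-net of the unit sphere of $V_F$. The net has $e^{o(N)}$ points. The norm of a symmetric bilinear form is at most twice the largest absolute value of its quadratic form on this net, which gives (11).

(b) For each $F$, take an $\eta^3$-net of the admissible pairs $(u,g)$ in the norm $\|u\|+\|g\|_\infty$. It has $e^{o(N)}$ points. Fix one and let $v=\Pi(g)Xu$. By (7) and (8),

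$$\mathbb E\,v^TK_jv=N\langle g^2f_j\phi[u]\rangle+o(N)\le N\langle gf_j\rangle+o(N).$$

So $v^TK_jv\le(1+C\eta)N\langle gf_j\rangle$ for all $j\in F$, except with probability $2ke^{-3\eta^3N}$.

The vector $v$ is independent of the columns in $\bar F$. By (7), $\sum_{j\in F}(X_j^Tv)^2/(v^TK_jv)$ is therefore $\chi^2_k$, unless $u=0$, in which case (12) is trivial. Moreover,

$$\mathbb P\big(\chi_k^2>2(1+\eta)kL\big)\le e^{-(1+\eta-o(1))kL}.$$

Both failure probabilities survive the union bound over $F$ and the net.

By (a), $X$ has norm at most $C\sqrt N$ on $V_F$. Hence the square root of the left side of (12) is $C\sqrt N$-Lipschitz in $(u,g)$. Leaving the net costs $C\eta^3\sqrt N\le C\eta\sqrt{kL}$. ∎

Summing (11) over the bands gives, for $g$ constant on bands and $u,u'\in V_F$,

$$\Big|\frac1Nu^TX^T\Pi(g)Xu'-\sum_ju_ju_j'\langle gf_j\rangle\Big|\le C\eta\|g\|_\infty\|u\|\|u'\|.\tag{13}$$

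## Appendix B: Analysis of the Search

Let $H$ index the $s+\lceil\zeta N/L\rceil$ largest entries of $\beta$. For large $N$, $H\subset S$.

**Lemma B.1.** *Assume (11) and (12), with $m$ and then $N$ large. The search makes at most $N\log(C\mathcal E(0)/\sigma^2)$ moves. Its output satisfies either $\mathcal E(\hat\beta)\le\|\beta_{-s}\|^2$, or*

$$\phi\le\sigma^2+\sum_{j\ge1,\,j\notin H}\beta_j^2f_j+\sum_{j\in H}\beta_j^2f_j\,\mathbf 1\big\{N\langle f_j/\phi\rangle\beta_j^2\le(1+\zeta)\tau^2\big\}+C\eta\,\mathcal E(\hat\beta).\tag{14}$$

*Proof.* Consider a state $b$ with $\|b\|_0\le\bar s$ whose set $F=\operatorname{supp}(b)\setminus S$ has $|F|\le k$. Rescale $(\beta,\sigma,b)$ by a common factor so that $\|\Delta\|=1$. This changes neither the available moves nor $V_F$. Put $\phi=\phi[\Delta]$, which takes values in $[\mathscr L,\mathscr M]$. By (11), $\hat\phi_\ell=(1+O(\eta))\phi$ on $I_\ell$.

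Define

$$\gamma_j=X_j^TWX_j,\qquad z_j=b_j+X_j^TWX\Delta/\gamma_j .$$

By (13),

$$\gamma_j=(1+O(\eta))N\langle f_j/\phi\rangle\quad(j\in S\cup F),\qquad\|(z-\beta)_{S\cup F}\|\le C\eta.\tag{15}$$

As a function of coordinate $j$, $Q$ equals $\gamma_j(b_j'-z_j)^2+\tau^2\mathbf 1\{b_j'\ne0\}$ plus a constant. Call $b$ *settled* if no nonzero coordinate admits a move. In a settled state,

$$\gamma_j(b_j-z_j)^2<1\quad\text{and}\quad\gamma_jz_j^2>\tau^2-1\qquad(j\in\operatorname{supp}b).\tag{16}$$

*Step 1: a settled state has $|F|<k$.* Suppose $|F|=k$. At least $\bar s$ of the $2\bar s$ largest entries of $\beta$ lie outside $\operatorname{supp}b$. So $\beta_j^2\le1/\bar s$ for every source $j\notin S$, and $\|\beta_{\bar F}\|^2\le2k/\bar s=o(1)$.

Write $\Delta=u+\beta_{\bar F}-b_F$, where $u$ vanishes on $\bar F$. Then $\phi[u]\le\phi$, so (12) applies with $g_\ell=1/((1+C\eta)\hat\phi_\ell)$. Let $\Gamma=\operatorname{diag}(\gamma_j)_{j\in F}$. Apply $\Gamma^{-1/2}X_F^TWX$ to the identity $b_F=u+\beta_{\bar F}-\Delta$. Using (12), (13) and (16), we get

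$$(1-C\eta)\|\Gamma^{1/2}b_F\|\le(1+C\eta)\sqrt{2kL}+o(\sqrt N)+\sqrt k .$$

By (16), $\|\Gamma^{1/2}b_F\|\ge\sqrt k(\tau-2)$. Dividing by $\sqrt{kL}$ gives

$$(1-C\eta)\sqrt{2+\varepsilon}\le(1+C\eta)\sqrt2+o(1),$$

which is false for small $\eta$.

Variables are added one at a time, and only from settled states. Hence $|F|\le k$ throughout the search.

*Step 2: the number of moves.* Since $\log x\le x-1$, a move from $b$ to $b'$ has $\Psi(b')-\Psi(b)\le Q(b')-Q(b)\le-1$. In the original scale, (11) gives $\Psi(0)\le N\log(C\mathcal E(0))$, and $\Psi(b)\ge N\log(\sigma^2/C)$ at every visited state. This bounds the number of moves.

*Step 3: the output.* Normalize the final state so that $\|\Delta\|=1$.

Suppose first that $\|b\|_0=\bar s$. At least $\bar s/2$ selected coordinates are not among the $s$ largest, and each has $z_j^2\ge L/(CN)$. By (15), $\|\beta_{-s}\|\ge L^{1/4}/C-C\eta\ge1$. This is the first alternative.

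Otherwise no zero coordinate admits a move, so $\gamma_jz_j^2<\tau^2+1$ whenever $b_j=0$. By (15) and (16), the selected coordinates contribute at most $C\eta^2+C\bar s/N$ to $\|\Delta\|^2$.

Now let $j\in H$ be unselected, with $N\langle f_j/\phi\rangle\beta_j^2>(1+\zeta)\tau^2$. For small $\eta$ and large $N$ we have $|z_j|\le(1-\zeta/4)|\beta_j|$. Hence $|\Delta_j|=|\beta_j|\le4|z_j-\beta_j|/\zeta$. By (15), these coordinates contribute at most $C\eta^2$ in total.

Every remaining coordinate has $\Delta_j=\beta_j$ and appears on the right side of (14). ∎

## Appendix C: Bound on the Estimation Error

### C.1 The spectral inequality

**Lemma C.1.** *Let $\mu$ be as in Lemma 4.1 and let $\psi_0>0$. For measurable $u\ge0$ on $\mathbb R$, define*

$$\mathcal Tu=\mathbf 1_{[0,\infty)}\cdot\mu\Big(\kappa*\frac1{\psi_0+\kappa*u}\Big).$$

*If $u$ is bounded and $u\le\mathcal Tu$, then $\psi_0+\kappa*u\le e^a\psi_0$.*

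*Proof.* We may assume that $\mu$ is continuous, since it has bounded, continuous, nonincreasing majorants with integral arbitrarily close to $\int\mu$.

The map $\mathcal T$ preserves order and sends nondecreasing functions to nondecreasing functions. Its iterates from the constant $\sup\mu$ therefore decrease to a nondecreasing function $\bar u\ge u$. By dominated convergence, $\bar u=\mathcal T\bar u$.

Put $\psi=\psi_0+\kappa*\bar u$ and $g=\kappa*(1/\psi)$. Both are $C^1$. The function $\psi$ increases from $\psi_0$ to $\psi_\infty=\psi_0+\bar u(\infty)$, and $g$ decreases to $1/\psi_\infty$. Since $\kappa$ is even, Tonelli's theorem gives

$$\int_{1/\psi_\infty}^\infty\mu\ \ge\int\bar u\,(-g')=\int(\kappa*\bar u)\frac{\psi'}{\psi^2}=\int(\psi-\psi_0)\frac{\psi'}{\psi^2}=\log\frac{\psi_\infty}{\psi_0}-1+\frac{\psi_0}{\psi_\infty}.$$

Also $\mu(1/\psi_\infty)=\bar u(\infty)=\psi_\infty-\psi_0$. Since $\mu$ is nonincreasing,

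$$\int_0^{1/\psi_\infty}\mu\ \ge1-\frac{\psi_0}{\psi_\infty}.$$

Adding the two bounds gives $a\ge\log(\psi_\infty/\psi_0)$. ∎

*Proof of Lemma 4.1.* Let $\Phi=\max\phi$ and $G(\theta)=\langle f_\theta/\phi\rangle$, so $G\ge1/\Phi$. Let $u=\mathbf 1_J\,\mu(G)$. Since $\mu(g)\le a/g$, we have $u\le a\Phi$. Put

$$\chi=\pi C_0\delta(a+1/\zeta)/\theta_*^2,\qquad\psi_0=\phi_0+\chi\Phi,\qquad\psi=\psi_0+\kappa*u .$$

By (6) and (9), $\phi\le\psi$ on $[0,\pi]$.

For $\theta\in J$, the density $\kappa(\cdot-\theta)$ has mass at most $2\delta/\theta_*$ outside $[0,\pi]$. The lower bound in (6) therefore gives

$$\big(\kappa*\tfrac1\psi\big)(\theta)\le G(\theta)+\frac{2\delta}{\theta_*\chi\Phi}\le(1+\zeta)G(\theta).$$

So $u$ satisfies the hypothesis of Lemma C.1 for the function $g\mapsto\mu(g/(1+\zeta))$, whose integral is at most $(1+\zeta)a$. Hence $\Phi\le e^{(1+\zeta)a}(\phi_0+\chi\Phi)$. The condition on $\delta$ makes $\chi e^{(1+\zeta)a}\le\zeta/2$, and the claim follows. ∎

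### C.2 Proof of Theorem 4.2

With probability at least $1-e^{-cN/L}$ over the frequencies, for all $\ell$ and all $t\ge0$,

$$\sum_{j\in H,\ \theta_j\in I_\ell}\beta_j^2\mathbf 1\{\beta_j^2\le t\}\le\frac Dm\sum_{j\in H}\beta_j^2\mathbf 1\{\beta_j^2\le t\}+\frac{\eta\,tN}{mL},\tag{17}$$

$$\sum_{j\ge1,\ j\notin H,\ \theta_j\in I_\ell}\beta_j^2\le\frac{D+\eta}m\|\beta_{-s}\|^2.\tag{18}$$

Both follow from Hoeffding's inequality over blocks, since $\nu(I_\ell)\le D/m$. In (17) there are at most $|H|\le CN/L$ terms, each in $[0,2t]$, and only the values $t=\beta_j^2$ with $j\in H$ need checking. In (18) each $\beta_j^2$ is at most $L\|\beta_{-s}\|^2/(\zeta N)$.

Work on this event and that of Lemma A.1. The first alternative of Lemma B.1 implies (10), so assume (14). Rescale so that $\mathcal E(\hat\beta)=1$. Define

$$\mu(g)=D\sum_{j\in H}\beta_j^2\,\mathbf 1\{Ng\beta_j^2\le(1+2\zeta)\tau^2\}.$$

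For large $N$,

$$\int_0^\infty\mu\le\frac{D|H|(1+2\zeta)\tau^2}N\le a:=D(1+2\zeta)(1+\varepsilon/2)(\alpha+3\zeta).$$

As $\theta$ ranges over one band, $f_\theta(\omega)$ and $G(\theta)=\langle f_\theta/\phi\rangle$ vary by factors $1+O(\eta)$. Also $\mu(G)\le a/G\le C$. Apply (17) with

$$t=\frac{(1+\zeta)\tau^2}{N\inf_{I_\ell}G}\le\frac{CL}N .$$

For small $\eta$, the terms of the second sum in (14) with $\theta_j\in I_\ell$ then total at most

$$\frac1\pi\int_{I_\ell}f_\theta\,\mu(G(\theta))\,d\theta+\frac{C\eta}m .$$

For large $m$, only bands contained in $J$ hold any frequency. By (18) and $\frac1\pi\int_0^\pi f_\theta(\omega)\,d\theta=1$, the first sum in (14) is at most $(D+C\eta)\|\beta_{-s}\|^2$. Thus (9) holds with

$$\phi_0=\sigma^2+(D+C\eta)\|\beta_{-s}\|^2+C\eta .$$

Our choice of $\zeta$ gives $(1+\zeta)a\le(1+0.6\varepsilon)D\alpha+\varepsilon/20$. So the assumption on $\delta$ implies that of Lemma 4.1, for a suitable $c_0(\varepsilon,\theta_*,D)$. We conclude that

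$$1=\langle\phi\rangle\le(1+\varepsilon/2)\,e^{(1+\varepsilon)D\alpha}\phi_0 .$$

For $\eta$ small enough, this rearranges to (10). ∎

### C.3 Proof of Corollary 4.3

Drive both systems with the same noises. The perturbed sources satisfy

$$x_t'=(A+E_1)x'_{t-1}+E_2Bx'_{t-2}+\xi_t+E_2\epsilon_{t-1}.$$

Let $\rho\le(1-e^{-\delta})/2$. A Neumann series shows that this system is stable. It also shows that its transfer function from the standardized noises differs from that of (2) by at most $C\rho$ on the unit circle. So, given the frequencies, $X'-X$ is Gaussian with covariance at most $C\rho^2I$.

The union bound of Lemma A.1(a) now gives $\|(X'-X)u\|\le C\rho\sqrt N\|u\|$ on every $V_F$, with probability at least $1-e^{-cN}$. If $\rho\le\eta^3$, then (11) and (12) hold for $X'$ with a larger $C$. The proof of Theorem 4.2 uses no other property of the design. ∎

## Appendix D: Lower Bounds

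The independent design is the case $K_j=I$, for which we set $D=1$.

### D.1 Proof of Theorem 4.4

Take $\sigma=1$, $\alpha'\in(0,\alpha)$ and $\Lambda=e^{\alpha'}-1$. Form $s$ groups of $M=\lfloor p/(2s)\rfloor$ coordinates, all in different blocks. Then $s\log M\sim\alpha N/2$ and $s=o(N)$. Draw $\beta$ by placing the value $\sqrt{\Lambda/s}$ at a uniformly chosen position $j_i$ in each group $i$.

Let $\varphi$ be the standard Gaussian density on $\mathbb R^N$. Given $X$ and the frequencies, $y$ has density

$$Z=M^{-s}\sum_{\beta'}\varphi(y-X\beta').$$

Let $h$ be the density of $\mathcal N(0,e^{\alpha'}I)$. We have $\mathbb E[h(y)/Z]=1$ and $\|y\|^2/N\to e^{\alpha'}$ in probability. So, with probability tending to one,

$$Z\ge e^{-s}h(y)=(2\pi e)^{-N/2}e^{-N\alpha'/2+o(N)}.\tag{19}$$

For $U\subset\{1,\dots,s\}$, let $Z_U$ be the part of $Z$ from those $\beta'$ that agree with $\beta$ exactly in the groups $U$. Let $\beta_U$ be the restriction of $\beta$ to these groups. Given $\beta$ and the frequencies, $y_U=y-X\beta_U$ has a Gaussian density $h_U$ with covariance $I+\Lambda K_U$, where $K_U=\frac1s\sum_{i\notin U}K_{j_i}$.

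For each such $\beta'$, the vector $X(\beta'-\beta_U)$ is independent of $y_U$. Therefore $\mathbb E[\varphi(y-X\beta')/h_U(y_U)]=1$. Markov's inequality, $\chi^2$ concentration and a union bound over the $2^s$ sets give, with probability tending to one, for all $U$,

$$Z_U\le e^sM^{-|U|}h_U(y_U)\le M^{-|U|}(2\pi e)^{-N/2}\det(I+\Lambda K_U)^{-1/2}e^{o(N)}.$$

By the law of large numbers and equicontinuity, $\frac1s\sum_if_{j_i}\le D+o(1)$ uniformly. So the eigenvalues of every $K_U$ lie in $[0,D+o(1)]$. They sum to $N(1-|U|/s)$. Concavity of the logarithm gives

$$\log\det(I+\Lambda K_U)\ge N(1-|U|/s)\,\alpha'/D-o(N).$$

Combining these bounds with (19),

$$\frac2N\log\frac{Z_U}Z\le-\frac{|U|}s(\alpha-\alpha')+\Big(1-\frac1D\Big)\alpha'+o(1).$$

Fix $q>(1-1/D)\alpha'/(\alpha-\alpha')$. The truth and one posterior draw have the law of two independent posterior draws. So two such draws have inner product at least $q\Lambda$ with probability tending to zero.

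Let $v$ be a unit vector in the direction of $\hat\beta$. Let $\pi_0$ be the posterior probability of $\mathcal A=\{\beta:v^T\beta\ge\sqrt{2q\Lambda}\}$. Two independent posterior draws conditioned on $\mathcal A$ have mean inner product at least $2q\Lambda$. Their inner product is at most $\Lambda$, so it reaches $q\Lambda$ with probability at least $q$. Hence $q\,\mathbb E\pi_0^2\to0$, and $\mathbb P(\beta\in\mathcal A)\to0$.

Outside $\mathcal A$ we have $\|\hat\beta-\beta\|^2\ge(1-2q)\Lambda$. Choose $\alpha'$ near $\alpha$, then $q$ small, then $D_0$ near $1$. Finally, choose a value of $\beta$ at which the failure probability is at least its prior average. ∎

### D.2 Proof of Theorem 4.5

Let $\mathcal K=\{b:\|b\|_\infty\le1,\ \|b\|_1\le s\}$. The maximum of $R$ on $\mathcal K$ is attained at a vertex $\beta^\circ$, which has $s$ entries $\pm1$ and the rest zero. Take $\beta=t\beta^\circ$ with $t\ge\sigma$.

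Let $\bar K=\mathbb EK_j$. By (7), the law of large numbers over blocks and Hanson–Wright, in probability,

$$y^T\bar K^{-1}y=(1+o(1))\,t^2sN.\tag{20}$$

The support function $h(v)$ of $X\mathcal K$ is the sum of the $s$ largest values $|X_j^Tv|$. Fix a small $\varepsilon>0$ and a vector $v$ with $v^T\bar Kv=1$. The variable $v^TK_jv$ has mean $1$ and is at most $\mathscr M^2$. So it exceeds $1-\varepsilon$ with probability at least $\varepsilon/\mathscr M^2$. For large $L$ it follows that

$$\mathbb P\big(|X_j^Tv|\ge(1-\varepsilon)\sqrt{2L}\big)\ge e^{-(1-\varepsilon/2)L}.$$

Among $p/2$ independent columns, the expected number of such indices is at least $\frac12Ne^{\varepsilon L/2}$. By the Chernoff bound, there are at least $s$ of them, except with probability $\exp(-cNe^{\varepsilon L/2})$. This allows a union bound over an $\varepsilon$-net of the ellipsoid $\{v^T\bar Kv=1\}$, which has at most $(3/\varepsilon)^N$ points.

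Since $\log\binom ps=O(N)$, Hanson–Wright and a net argument give $\max_{|T|=s}\|X_T\|\le C\sqrt N$ with probability tending to one. Here $C$ does not depend on $\varepsilon$. So $h$ is $C\sqrt{sN}$-Lipschitz, and on the whole ellipsoid

$$h(v)\ge\sqrt{sN}\big((1-\varepsilon)\sqrt\alpha-C\varepsilon-o(1)\big).$$

By (20), $v^Ty\le(1+o(1))t\sqrt{sN}$ there. Since $\alpha>1$, a small $\varepsilon$ gives a constant $\varrho<1$ with $v^Ty\le\varrho\,t\,h(v)$ for all $v$. By separation, $y=Xb'$ for some $b'\in\varrho t\mathcal K$.

Comparing objective values with $b'$, every minimizer has $R(\hat\beta)\le R(b')\le\varrho R(\beta)$. Hence $R(\hat\beta-\beta)\ge(1-\varrho)tR(\beta^\circ)$. The set $\mathcal K$ contains the Euclidean ball of radius $p^{-1/2}$, so $R(u)\le\sqrt p\,R(\beta^\circ)\|u\|$ for all $u$. Thus $\|\hat\beta-\beta\|\ge(1-\varrho)t/\sqrt p$, and $t\ge\sigma$ was arbitrary. ∎

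### D.3 Proof of Proposition 4.6

Let $K_i$ and $f_i$ belong to group $i$, and put $\bar f=\int f_\theta\,d\nu(\theta)$. Constants here depend only on $\theta_*$. By (6), for $\theta$ in the support of $\nu$,

$$f_\theta(\omega)\le C\kappa(\omega-\theta),\qquad\bar f(\omega)\ge\frac{c\,\delta}{\delta+|\omega-\theta|}.$$

Integration gives $\langle f_\theta/\bar f\rangle\le C\log(1/\delta)$.

The covariance $V\succeq\sum_iK_i$ of $y$ does not depend on the chosen columns. With probability tending to one, $\frac1s\sum_if_i\ge\bar f/2$. Then (8) gives

$$\operatorname{tr}(K_iV^{-1})\le CN\log(1/\delta)/s\le\tfrac14\log M,$$

if the constant in the proposition is small enough.

The squared supremum of $\mathbb E_{\mathsf P}g/(\mathbb E_{\mathsf Q}g^2)^{1/2}$ is the sum of the squared Hermite coefficients of $d\mathsf P/d\mathsf Q$ up to degree $s$. By Mehler's formula, it is at most $\mathbb E\sum_{d\le s}h_d$. Here $h_d$ is the coefficient of $z^d$ in $\det(I-zT)^{-1}$, where

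$$T=V^{-1/2}\Big(\sum_{i\in U}K_i\Big)V^{-1/2}\succeq0,$$

and $U$ is the set of groups in which two independent choices of columns agree. If $U$ is empty, the sum is $1$.

Otherwise, $\operatorname{tr}T^j\le\|T\|^{j-1}\operatorname{tr}T$ shows that the series is dominated coefficientwise by $(1-z\|T\|)^{-\operatorname{tr}T/\|T\|}$. Hence $h_d\le(\operatorname{tr}T+s\|T\|)^d/d!$ for $d\le s$. We have $\operatorname{tr}T\le\frac14|U|\log M$ and $s\|T\|\le\mathscr M^2|U|$. Since $|U|$ is binomial with parameters $(s,1/M)$,

$$\mathbb E\sum_{d\le s}h_d\le\big(1+e^{\mathscr M^2}M^{-3/4}\big)^s\to1.\qquad∎$$

## References

1. I. Melnyk and A. Banerjee. Estimating structured vector autoregressive models. ICML, 2016. arXiv:1602.06606.
2. V. Chandrasekaran, B. Recht, P. Parrilo and A. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.*, 2012.
3. D. Amelunxen, M. Lotz, M. McCoy and J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference*, 2014.
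4. N. Verzelen. Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electron. J. Stat.*, 2012.
5. D. Gamarnik and I. Zadik. Sparse high-dimensional linear regression. Estimating squared error and a phase transition. *Ann. Statist.*, 2022.
6. A. Bandeira, A. El Alaoui, S. Hopkins, T. Schramm, A. Wein and I. Zadik. The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. NeurIPS, 2022.
7. S. Basu and G. Michailidis. Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.*, 2015.
8. K. C. Wong, Z. Li and A. Tewari. Lasso guarantees for β-mixing heavy-tailed time series. *Ann. Statist.*, 2020.
9. S. Halder and G. Michailidis. Optimal sparse estimation of high dimensional heavy-tailed time series. arXiv:2209.08771.
10. M. Simchowitz, H. Mania, S. Tu, M. Jordan and B. Recht. Learning without mixing: towards a sharp analysis of linear system identification. COLT, 2018.
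11. B. Moniri and H. Hassani. Asymptotics of linear regression with linearly dependent data. arXiv:2412.03702.
12. D. Tieplova, S. Lahiry and J. Barbier. Information-theoretic limits and approximate message-passing for high-dimensional time series. arXiv:2501.13625.
13. S. Lahiry and D. Tieplova. Inference in high-dimensional time series regression models. arXiv:2611.39476.
14. F. Krzakala, M. Mézard, F. Sausset, Y. Sun and L. Zdeborová. Statistical-physics-based reconstruction in compressed sensing. *Phys. Rev. X*, 2012.
15. D. Donoho, A. Javanmard and A. Montanari. Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing. *IEEE Trans. Inf. Theory*, 2013.
16. A. Javanmard and A. Montanari. Subsampling at information theoretically optimal rates. ISIT, 2012.
17. C. Rush, K. Hsieh and R. Venkataramanan. Capacity-achieving spatially coupled sparse superposition codes with AMP decoding. *IEEE Trans. Inf. Theory*, 2021.
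18. S. Kudekar, T. Richardson and R. Urbanke. Wave-like solutions of general 1-D spatially coupled systems. *IEEE Trans. Inf. Theory*, 2015.
19. E. Price and D. Woodruff. Applications of the Shannon–Hartley theorem to data streams and sparse recovery. ISIT, 2012.
20. E. J. Hannan. Regression for time series. In *Time Series Analysis*, Wiley, 1963.
21. D. Foster and E. George. The risk inflation criterion for multiple regression. *Ann. Statist.*, 1994.
22. T. Zhang. Adaptive forward-backward greedy algorithm for learning sparse representations. *IEEE Trans. Inf. Theory*, 2011.
23. G. Reeves, J. Xu and I. Zadik. The all-or-nothing phenomenon in sparse linear regression. COLT, 2019.
24. M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.*, 2022.
25. A. C. Harvey. Trends and cycles in macroeconomic time series. *J. Bus. Econ. Stat.*, 1985.
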